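# Computing Deconfounding Scores: Statistical Query Limits and the Value of Treated Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deconfounding score is a reduction of the covariates that can be adjusted for without biasing a treatment effect. With Gaussian covariates and single-index treatment and outcome models, such scores are known in closed form once the two index vectors are given. We determine how hard it is to compute a linear score with bias at most $\varepsilon$ when the indices and links are unknown. We assume bounded outcomes, a constant effect, a fixed overlap bound, and an angle $\theta\in(0,\pi/3]$ between the indices. Cost is worst-case statistical query complexity as the dimension $p$ grows. Procedures that fit the outcome model on controls, and never relate treated outcomes to the covariates, have optimal cost $p^{\Theta(\log(1/\varepsilon)/\theta^2)}$. Using treated outcomes lowers the optimal cost to $p^{\Theta(\log(1/\varepsilon)/\theta)}$. Both lower bounds also apply to estimating the effect itself. The main ingredient is a two-sided bound on how much confounding can be hidden from the first $k$ moments of the covariates.

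## 1 Introduction

Adjusting for many covariates makes unconfoundedness more plausible, but it also makes treated and control units harder to compare. D'Amour and Franks (2021) proposed to adjust for a *deconfounding score*, a function of the covariates that discards information while preserving the estimand. Suppose the covariates are Gaussian, the control outcome depends on $\alpha'X$, and treatment depends on $\beta'X$. They showed that a hyperbola joining $\alpha$ to $\beta$ gives linear deconfounding scores, whatever the link functions.

To use this result, one fits a propensity model and a control outcome model and plugs in the two directions. The hyperbola holds for all links, but these fits can be computationally hard for some links. One might hope to avoid the difficulty, because a deconfounding score need not predict either variable well. It only has to remove a covariance.

We show that this hope is partly justified, and determine how far. The answer depends on the angle $\theta$ between $\alpha$ and $\beta$, which also fixes the shape of the hyperbola. Our contributions concern the Gaussian model of Section 2, with bounded outcomes, a constant effect, a fixed overlap bound and $\theta\le\pi/3$:

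- We show that the largest confounding covariance invisible to moments of degree at most $k$ is $\exp\{-\Theta(1+k\theta)\}$.
- We give a procedure that finds a linear score with bias at most $\varepsilon$ at cost $p^{O(\log(1/\varepsilon)/\theta)}$. No statistical query procedure improves this exponent by more than a constant factor.
- We show that the optimal exponent rises to order $\log(1/\varepsilon)/\theta^2$ if treated outcomes are never related to the covariates. Regressing treatment on the covariates already attains that order.

Thus treated outcomes, which play no part in identifying $E[Y(0)\mid T=1]$, can greatly reduce the cost of finding a score that identifies it.

## 2 Preliminaries

### 2.1 Problem Setup and Notation

We observe $(X,T,Y)$, where $X\sim N(0,I_p)$, $T$ is binary and $Y=Y(T)$. The potential outcomes lie in $[0,1]$ and are independent of $T$ given $X$. We assume
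$$
e(X):=E[T\mid X]=f_T(\beta'X)\in[\eta,1-\eta],\qquad E[Y(t)\mid X]=f_Y(\alpha'X)+\tau t. \tag{1}
$$
Here $\alpha,\beta$ are unit vectors with $\alpha'\beta=\cos\theta$. The numbers $\theta\in(0,\pi/3]$ and $\eta\in(0,1/4]$ are known. The vectors, the effect $\tau$ and the measurable links $f_T,f_Y$ are unknown. We write
$$
U=\alpha'X,\quad V=\beta'X,\quad m_0=f_Y(U),\quad \rho=\cos\theta,\quad \sigma=\sin\theta .
$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\gamma$ be a unit vector or zero, and put $D=\gamma'X$ and $e_D=E[T\mid D]$. Adjusting for $D$ gives the following estimand for the effect on the treated:
$$
\tau_\gamma=E[Y\mid T=1]-\frac1{E[T]}E\Big[(1-T)Y\frac{e_D}{1-e_D}\Big].
$$
In particular, $\tau_0$ is the unadjusted difference in means.

**Definition 1.** The linear score $\gamma'X$ is *$\varepsilon$-deconfounding* if $|\tau_\gamma-\tau|\le\varepsilon$.

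Conditioning on $D$ gives the bias formula of D'Amour and Franks, in its version for the treated:
$$
\tau_\gamma-\tau=\frac1{E[T]}E\Big[\frac{\operatorname{Cov}(m_0,e\mid D)}{1-e_D}\Big].
$$

We also use a standard consequence of Mehler's formula. Let $W,\widetilde W$ be jointly Gaussian, each standard, with cross-covariance $M$. If $F$ is orthogonal to all polynomials of degree at most $k$, then
$$
|E[F(W)\widetilde F(\widetilde W)]|\le\|M\|_{\rm op}^{k+1}\|F\|_2\|\widetilde F\|_2. \tag{2}
$$
For $\gamma\ne\pm\alpha,\pm\beta$, the partial correlation of $U$ and $V$ given $D$ is
$$
r_\gamma=\frac{\alpha'\beta-(\alpha'\gamma)(\beta'\gamma)}{\sqrt{(1-(\alpha'\gamma)^2)(1-(\beta'\gamma)^2)}} .
$$
Setting its numerator to zero gives the hyperbola. The bias formula and (2) with $k=0$ yield
$$
|\tau_0-\tau|\le\frac{|\operatorname{Cov}(m_0,e)|}{\eta^2},\qquad
|\tau_\gamma-\tau|\le\frac{|r_\gamma|}{4\eta^2},\qquad
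|\tau_\gamma-\tau_0|\le\frac{|\beta'\gamma|}{\eta^3}. \tag{3}
$$
For the last bound, use $\|e_D-E[T]\|_2\le|\beta'\gamma|$ and the fact that $x/(1-x)$ is $\eta^{-2}$-Lipschitz on $[\eta,1-\eta]$.

### 2.2 Statistical Queries and Control-Fitted Procedures

We measure computation in the statistical query model (Kearns, 1998). A *query* is a function with $|\Psi(x,t,y)|\le G(x)$ for some $G$ satisfying $E[G(X)^2]\le1$. An oracle returns $E[\Psi(X,T,Y)]$ up to a stated tolerance. The model covers methods that read the data through approximate averages, such as moments and gradients of a loss.

A randomized procedure has *exponent* $\kappa$ if, for all large $p$, it makes at most $p^\kappa$ adaptive queries of tolerance $p^{-\kappa}$. It must succeed with probability at least $2/3$ for every distribution in the model and every valid oracle. Its queries can be answered from $p^{O(\kappa)}$ observations.

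**Definition 2.** A procedure is *control-fitted* if each query is a function of $(X,T,(1-T)Y)$ or a function of $(T,Y)$.

Such a procedure may fit the propensity score and the control outcome model, separately or jointly, and may use the mean treated outcome. These are all the inputs to the plug-in hyperbola and to the IPW and AIPW estimators of the effect on the treated.

Let $\kappa_{\rm all}$ be the infimum of the exponents at which an $\varepsilon$-deconfounding linear score can be computed. Let $\kappa_{\rm ctrl}$ be the same infimum over control-fitted procedures.

## 3 Related Work

Deconfounding scores generalize the propensity score (Rosenbaum and Rubin, 1983) and the prognostic score (Hansen, 2008). Clivio et al. (2026) extend the work of D'Amour and Franks. They prove, under regularity conditions, that the prognostic score has the best overlap on the hyperbola. Both papers estimate the indices by regularized regression, and neither studies computational limits. Computational barriers have been studied for effects under interference (Bhattacharya and Sen, 2025) and for estimation with missing data (Verchand et al., 2026).

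The closest technical work concerns Gaussian index models. Damian et al. (2024) characterize the difficulty of learning one index by a *generative exponent*. Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025) treat several indices, which can be recovered in stages. These results express complexity through the exponent of a given model. They do not say how large that exponent can be when the model has bias at least $\varepsilon$ and the product structure (1). That is the question answered here. To our knowledge, neither the rate $\log(1/\varepsilon)/\theta$ nor its separation from $\log(1/\varepsilon)/\theta^2$ was known.

Several tools are borrowed. Deriving query lower bounds from moment matching follows Diakonikolas, Kane and Stewart (2017). Building bounded hard instances by $L^1$ duality follows Diakonikolas et al. (2021). Periodic links are a familiar source of hardness (Song, Zadik and Bruna, 2021). Our procedure uses tensor unfolding and a power step (Montanari and Richard, 2014). Lemma 2 is close in spirit to Kovrijkine's (2001) proof of the Logvinenko–Sereda theorem.

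## 4 The Cost of Computing Deconfounding Scores

**Theorem 1 (Optimal Exponents).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, in model (1), for all $\theta\in(0,\pi/3]$, $\eta\in(0,1/4]$ and $\varepsilon\in(0,\varepsilon_0]$,*
$$
c\,\frac{\log(1/\varepsilon)}{\theta}\le\kappa_{\rm all}\le C\,\frac{\log(1/(\varepsilon\eta))}{\theta},
$$
$$
c\,\frac{\log(1/\varepsilon)}{\theta^2}\le\kappa_{\rm ctrl}\le C\,\frac{\log(1/(\varepsilon\eta))}{\theta^2}.
$$
*The upper bound on $\kappa_{\rm ctrl}$ uses only $(X,T)$. Both lower bounds hold with binary outcomes and $e(X)\in[1/4,3/4]$. They also hold for estimating $\tau$ to within $\varepsilon$.*

The proof is in Appendices A and B. The two procedures run in time $p^{O(\kappa)}$, where $\kappa$ is the corresponding upper bound.

For fixed $\eta$, the theorem determines both exponents up to constant factors, jointly in $\varepsilon$ and $\theta$. Since the lower bounds cover effect estimation, a query procedure cannot evade them by estimating the effect through a nonlinear representation or balancing weights.

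The gain from treated outcomes needs an assumption that connects the two arms.

**Corollary 1.** *Impose the outcome model in (1) only for $t=0$, and let $\tau$ be the effect on the treated. Then $\kappa_{\rm all}$ satisfies the bounds stated for $\kappa_{\rm ctrl}$ in Theorem 1.*

## 5 Confounding That Is Invisible to Low Moments

Call a bounded function of $X$ *$k$-flat* if it is uncorrelated with every polynomial in $X$ of degree at most $k$. For a function of $(U,V)$, it suffices to check polynomials in $(U,V)$.

If the propensity score is $k$-flat, then (2) gives $|\operatorname{Cov}(m_0,e)|\le\rho^k\le e^{-k\sigma^2/2}$. This is the source of the exponent $1/\theta^2$. Hiding from joint moments of treatment and outcome is much more restrictive.

**Theorem 2 (Hidden Confounding).** *Let $k\ge1$ and $\theta\in(0,\pi/3]$.*

*(a) If the links take values in $[0,1]$, and $e$ and $(1-e)m_0$ are $k$-flat, then $|\operatorname{Cov}(m_0,e)|\le \exp(-k\sigma/2)$.*

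*(b) There are links with values in $[1/4,3/4]$ and Gaussian mean $1/2$ such that $e$, $m_0$ and $em_0$ are $k$-flat and $\operatorname{Cov}(m_0,e)\ge \exp\{-C(1+k\theta)\}$.*

*Proof of (a).* Let $a_j,b_j$ be the orthonormal Hermite coefficients of $f_T,f_Y$, and define
$$
\Gamma(z)=\sum_{j\ge1}a_jb_jz^j .
$$
This function is analytic on the unit disc, and $|\Gamma|\le1/4$ by Cauchy–Schwarz. For real $z$, it is the covariance of the links when their arguments have correlation $z$. Flatness of $e$ gives a zero of order at least $k+1$ at the origin.

The bivariate normal density satisfies $\partial_\rho\phi_\rho=\partial_u\partial_v\phi_\rho$ (Plackett, 1954). Hence, for $j\ge1$,
$$
\Gamma^{(j)}(\rho)=-E[(1-e)m_0\,H_j(U,V)],\qquad H_j=\frac{\partial_u^j\partial_v^j\phi_\rho}{\phi_\rho}. \tag{4}
$$
Here $H_j$ is a mean-zero polynomial of degree $2j$. So $\Gamma-\Gamma(\rho)$ has a zero of order at least $J=\lfloor k/2\rfloor+1$ at $\rho$.

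Take $z=\rho/(1+\sigma)$. Then $(\rho-z)/(1-\rho z)=z$, and $z=\sqrt{(1-\sigma)/(1+\sigma)}\le e^{-\sigma}$. The Schwarz lemma at the two zeros gives
$$
|\Gamma(z)|\le z^J/4,\qquad |\Gamma(z)-\Gamma(\rho)|\le z^J/2 .
$$
Adding these bounds proves (a). ∎

Part (b) is proved in Appendix E. It requires about $k^2/2$ exact equations to be met by two univariate functions. We take the outcome link to be a square wave with local corrections. The equations then separate into a part concentrated near the jumps and a part that can be read off between them.

Theorem 2(a) shows that substantial bias exposes *some* direction in $\operatorname{span}(\alpha,\beta)$ at degree $O(\log(1/\varepsilon)/\theta)$. With both arms available, any such direction leads to $\alpha$ or $\beta$. With control outcomes alone, the exposed direction can be orthogonal to $\beta$ and lead no further. The next result, proved in Appendix D, supplies that example.

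**Proposition 1.** *For every $k\ge1$ there are $\xi\in[3,C\sqrt k]$ and $q:\mathbb R\to[1/4,3/4]$ such that every polynomial $P$ of degree at most $k$ satisfies*
$$
E[q(V)P(V)]=\tfrac12E[P(V)],\qquad E[q(V)e^{i\xi V}P(V)]=\tfrac1{32}E[P(V)].
$$

Write $U=\rho V+\sigma Z$, with $Z$ standard normal and independent of $V$. Choose
$$
f_T=1-q,\qquad f_Y(u)=\tfrac12+\tfrac14\cos(\xi u/\rho). \tag{5}
$$
For $\deg P\le k$, Proposition 1 gives
$$
E[(1-e)m_0\,P(V)\mid Z]=\Big(\tfrac14+\tfrac1{128}\cos(\xi Z\tan\theta)\Big)E[P(V)]. \tag{6}
$$
Up to degree $k$ in $V$, the controls therefore look as if they came from a randomized experiment whose prognostic index is $Z$.

## 6 Discussion

The plug-in approach to deconfounding scores can be improved in the worst case, but the improvement has a limit. For statistical query procedures, the exponent's dependence on the angle falls from $\theta^{-2}$ to $\theta^{-1}$ and no further. Reaching that limit requires outcomes from the treated arm.

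These are worst-case results. The hard links oscillate, whereas with a logistic treatment link the first moment $E[TX]$ already reveals $\beta$. The lower bounds are unconditional for statistical queries, but do not cover every polynomial-time algorithm. We take $p\to\infty$ with $\varepsilon,\theta,\eta$ fixed, and do not quantify how large $p$ must be. The sharp constants in the exponents remain open.

## A Proof of Theorem 1: Upper Bounds

Throughout, $o(1)$ is uniform over the model as $p\to\infty$. Put
$$
\varepsilon'=\varepsilon\eta^2,\qquad k=\lceil2\log(2/\varepsilon')/\sigma\rceil,\qquad K=\lceil2\log(1/\varepsilon')/\sigma^2\rceil .
$$
By (3), the output $\gamma=0$ is valid whenever $|\Gamma(\rho)|\le\varepsilon'$. Since $\rho^K\le\varepsilon'$ and $|a_j|,|b_j|\le1/2$ for $j\ge1$,
$$
\max_{1\le j\le K}|a_j|\le\varepsilon'/K\ \text{ or }\ \max_{1\le j\le K}|b_j|\le\varepsilon'/K
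\quad\Longrightarrow\quad|\Gamma(\rho)|\le\varepsilon'. \tag{7}
$$

Let $\mathbf h_j$ be the Hermite tensor, normalized so that $E\langle A,\mathbf h_j(X)\rangle^2=\|A\|_F^2$ for symmetric $A$. For a response $R\in\{T,Y,(1-T)Y\}$, put $A_j(R)=E[R\,\mathbf h_j(X)]$. This tensor lies in $\operatorname{span}(\alpha,\beta)^{\otimes j}$. Its inner product with any unit tensor can be obtained by one query. Model (1) gives
$$
A_j(T)=a_j\beta^{\otimes j},\qquad A_j(Y)=b_j\alpha^{\otimes j}+\tau a_j\beta^{\otimes j}.
$$

**A stable form of Theorem 2(a).** There is $\delta=\delta(\varepsilon',\theta)>0$ such that $|\Gamma(\rho)|\le\varepsilon'$ whenever $A_j(T)$ and $A_j((1-T)Y)$ have norm at most $\delta$ for $1\le j\le k$.

To see this, suppose there were counterexamples with $\delta\to0$. By Montel's theorem, a subsequence of their functions $\Gamma$ converges locally uniformly. By (4) and the bound $|a_j|\le\delta$, the limit has both zeros used in the proof of Theorem 2(a). Its modulus at $\rho$ is therefore at most $\varepsilon'/2$, a contradiction.

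**From an approximate index to a score.** Suppose a unit vector $v$ is within $4\zeta$ of one of $\pm\alpha,\pm\beta$. Put $\lambda=\varepsilon'\sigma$ and return
$$
\gamma=\sqrt{1-\lambda^2}\,v+\lambda n, \tag{8}
$$
where $n$ is a uniformly random unit vector orthogonal to $v$. Both $\alpha'n$ and $\beta'n$ tend to zero in probability. When they and $\zeta$ are zero,
$$
r_\gamma=\frac{\rho\lambda}{\sqrt{\sigma^2+\rho^2\lambda^2}}\le\varepsilon'.
$$
By continuity we can fix $\zeta=\zeta(\varepsilon',\theta)\in(0,1/4]$ so that $|r_\gamma|\le2\varepsilon'$ with probability $1-o(1)$. The score is then valid by (3).

**The control-fitted procedure.** Query all entries of $A_j(T)$ for $j\le K$, with tolerance $p^{-K-1}$. The Frobenius errors are $o(1)$. If every estimated norm is at most $\varepsilon'/(2K)$, return $0$, which is valid by (7).

Otherwise, reshape an estimate exceeding this threshold as a $p\times p^{j-1}$ matrix. Its top left singular vector is $\pm\beta+o(1)$, and we apply (8). Thus $\kappa_{\rm ctrl}\le K+1$.

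**The unrestricted procedure.** All queries have tolerance $p^{-k-1}$.

*Step 1.* Query $A_j(T)$ and $A_j((1-T)Y)$ for $j\le k$. If all estimated norms are at most $\delta/2$, return $0$.

Otherwise, reshape an estimate exceeding this threshold as above, and let $d$ be its top left singular vector. The true matrix has rank at most two, so the estimated top singular value is at least $\delta/4$ for large $p$. The true columns lie in $\operatorname{span}(\alpha,\beta)$, so $d$ is within $o(1)$ of that plane. Every unit vector $x$ in the plane satisfies $(\alpha'x)^2+(\beta'x)^2\ge1-\rho\ge\sigma^2/2$. Hence, for large $p$,
$$
\max(|\alpha'd|,|\beta'd|)\ge\sigma/3. \tag{9}
$$

*Step 2.* For each $j\le K$, contract $A_j(T)$ and $A_j(Y)$ with $j-1$ copies of $d$. The resulting vectors are
$$
t_j=a_j(\beta'd)^{j-1}\beta,\qquad y_j=b_j(\alpha'd)^{j-1}\alpha+\tau t_j .
$$
Querying them directly takes only $2Kp$ queries and gives estimates with error $o(1)$. Put $\mu=(\varepsilon'/K)(\sigma/3)^K$. There are three cases.

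- If some $\|\hat t_j\|>\zeta\mu$, normalize it. The result is $\pm\beta+o(1)$, so apply (8).
- Otherwise, if some $\|\hat y_j\|>\mu/2$, normalize it. Since $|\tau|\le1$, the result is within $2\zeta+o(1)$ of the line through $\alpha$. It is therefore within $4\zeta$ of $\pm\alpha$, so apply (8).
- Otherwise, $|a_j||\beta'd|^{j-1}$ and $|b_j||\alpha'd|^{j-1}$ are below $\mu$ for all $j\le K$ and large $p$. Return $0$, which is valid by (9) and (7).

For large $p$ there are at most $p^{k+1}$ queries. Thus $\kappa_{\rm all}\le k+1$. Since $\sigma\asymp\theta$, both upper bounds follow. ∎

## B Proof of Theorem 1: Lower Bounds

Let $Z=X_1$. Let $O$ be a uniformly random orthonormal pair of vectors orthogonal to the first coordinate axis, and put $W=O'X$. The *label* $L$ is $(T,Y)$ for unrestricted procedures and $(T,(1-T)Y)$ for control-fitted ones.

**Lemma 1.** *Let $\mathbb P_O$ and $\mathbb P_*$ be distributions in the model with binary outcomes and a common law of $(T,Y)$. Suppose that:*

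1. *Under $\mathbb P_*$, treatment is independent of $X$.*
2. *Under $\mathbb P_O$, we have $V=W_1$ and $\tau_0-\tau=\Delta$, a fixed number with $|\Delta|>2\varepsilon$.*
3. *For each label value $l$, $\mathbb P_O(L=l\mid X)-\mathbb P_*(L=l\mid X)=F_l(Z,W)$, where every $F_l(z,\cdot)$ is orthogonal to polynomials of degree at most $k$.*

*Then computing an $\varepsilon$-deconfounding linear score requires exponent at least $(k+1)/6$. So does estimating $\tau$ to within $\varepsilon$.*

*Proof.* Fix $l$ and write $F_O(X)=F_l(Z,O'X)$. Let $\widetilde O$ be an independent copy of $O$. Applying (2) conditionally on $Z$ gives $|\langle F_O,F_{\widetilde O}\rangle|\le\|O'\widetilde O\|_{\rm op}^{k+1}$. For $\|G\|_2\le1$, Cauchy–Schwarz then gives
$$
E_O\langle G,F_O\rangle^2=\langle G\otimes G,\,E_O[F_O\otimes F_O]\rangle\le\big(E\langle F_O,F_{\widetilde O}\rangle^2\big)^{1/2}=O_k(p^{-(k+1)/2}).
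$$
The last step holds because each entry of $O'\widetilde O$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

Fix the procedure's random seed and run it with exact answers from $\mathbb P_*$. Apply the display to $G=\Psi(\cdot,l)$ for each query $\Psi$ in this run. Queries on $(T,Y)$ alone have the same mean under both laws. By Chebyshev's inequality and a union bound, all answers are also valid for $\mathbb P_O$, except with probability $O_k(p^{3\kappa-(k+1)/2})$ over $O$.

Suppose $\kappa<(k+1)/6$, and let the oracle give the $\mathbb P_*$ answer whenever it is valid. With probability $1-o(1)$, the output equals that of the run under $\mathbb P_*$, which is independent of $O$.

If this output is a score, then $\beta'\gamma\to0$ in probability. By (3), its bias tends to $\Delta$, so the procedure fails. If it is an effect estimate, it cannot succeed with probability $2/3$ under both laws, because their effects differ by $|\Delta|>2\varepsilon$. ∎

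**Unrestricted procedures.** Use the links of Theorem 2(b), with $V=W_1$, $U=\rho W_1+\sigma W_2$, binary outcomes and $\tau=0$. Under $\mathbb P_*$, let $(T,Y)$ have the same law but be independent of $X$. This is model (1) with constant links.

All four label probabilities are linear combinations of $1,e,m_0,em_0$, so condition 3 holds. Also
$$
\Delta=4\operatorname{Cov}(m_0,e)\ge \exp\{-C(1+k\theta)\}.
$$
This exceeds $2\varepsilon$ for $k=\lceil c\log(1/\varepsilon)/\theta\rceil$, if $c$ and $\varepsilon_0$ are small enough.

**Control-fitted procedures.** Use the links (5), with $V=W_1$, $U=\rho V+\sigma Z$, binary outcomes and $\tau=0$. Averaging (6) with $P=1$ and using $E[m_0]=\frac12+\frac14e^{-\xi^2/(2\rho^2)}$ gives
$$
\Delta=-e^{-\xi^2\tan^2\theta/2}\Big(\tfrac1{32}-\tfrac12e^{-\xi^2/2}\Big).
$$
Hence $\exp(-Ck\theta^2)/64\le|\Delta|\le1/32$.

Under $\mathbb P_*$, let $T$ be a fair coin, and let $Y(t)$ be binary with conditional mean
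$$
\tfrac12+\tfrac1{64}\cos(\xi Z\tan\theta)+\Delta t .
$$
This is in model (1), since a constant propensity allows any $\beta$. Proposition 1 and (6) give condition 3 and the common law of $(T,Y)$. Taking $k=\lceil c\log(1/\varepsilon)/\theta^2\rceil$ completes the proof. ∎

**Proof of Corollary 1.** Neither (3) nor the control-fitted procedure uses the model for $Y(1)$, which gives the upper bound. For the lower bound, replace $Y(1)$ by an independent fair coin in both distributions of the last example. This leaves $\Delta$ unchanged. Each label with $T=1$ now has probability $e(X)/2$, so condition 3 holds for the full label $(T,Y)$. ∎

## C Polynomial Inequalities

Let $N$ be standard normal, with density $\phi$ and distribution function $\Phi$. From now on $\|f\|=E|f(N)|$, and $\mathcal P_n$ denotes the real polynomials of degree at most $n$.

For $P\in\mathcal P_n$, Gaussian hypercontractivity states that $\|P\|_4\le3^{n/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^n\|P\|$. By Cauchy–Schwarz,
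$$
\|P\,1_{\{|x|>t\}}\|\le3^ne^{-t^2/4}\|P\|. \tag{10}
$$

Freud's inequality states that $\|P'\|\le C\sqrt n\|P\|$; see Eskenazis and Ivanisvili (2018, Theorem 1). Integrating the smaller of (10) and $\|P\|$ over $t$ gives $\|xP\|\le C\sqrt{n+1}\|P\|$. Since $(P\phi)'=(P'-xP)\phi$, iteration yields
$$
\int|(P\phi)^{(m)}|\le\big(C\sqrt{n+m}\big)^m\|P\|. \tag{11}
$$

Finally, expansion in Legendre polynomials gives
$$
|P(t)|\le C^{n+1}(1+|t|)^n\int_{-1}^1|P|. \tag{12}
$$

We use the Hahn–Banach theorem in the following form. A linear functional of norm at most $M$ on a subspace of $L^1(\phi)$ can be written as $f\mapsto E[r(N)f(N)]$ with $|r|\le M$.

## D Proof of Proposition 1

Consider functions $f=P+\operatorname{Re}(Qe^{i\xi v})$, where $P$ is real, $Q$ is complex, and both have degree at most $k$.

For constants $x\in\mathbb R$ and $y\in\mathbb C$, the mean of $|x+\operatorname{Re}(ye^{i\xi v})|$ over a period is at least $\max(|x|,|y|/2)\ge(|x|+|y|)/3$. On each period, replace $P\phi$ and $Q\phi$ by their averages. By (11), the total $L^1$ error is at most $(C\sqrt k/\xi)(\|P\|+\|Q\|)$. Taking $\xi$ to be a large constant times $\sqrt k$ therefore gives
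$$
\|f\|\ge(\|P\|+\|Q\|)/4 .
$$
In particular, $f$ determines $P$ and $Q$.

Integration by parts and (11) give $|E[Qe^{i\xi N}]|\le\|Q\|/16$, after enlarging the constant in $\xi$. So the functional
$$
f\longmapsto\tfrac1{32}\operatorname{Re}E[Q]-\tfrac12\operatorname{Re}E[Qe^{i\xi N}]
$$
has norm at most $1/4$. Represent it by $r$ with $|r|\le1/4$, and put $q=\frac12+r$. Then $E[qf]=\frac12E[P]+\frac1{32}\operatorname{Re}E[Q]$ for all $P$ and $Q$, which is the claim. ∎

## E Proof of Theorem 2(b)

### E.1 Reduction to an Inequality

We will construct a function $\psi$ that is orthogonal to $\mathcal P_k$ and satisfies $|\psi|\le B$, where $B\le \exp\{C(1+k\theta)\}$. It will have the following property. For every $P\in\mathcal P_k$ and every bivariate polynomial $H$ of total degree at most $k$,
$$
|E[H(U,V)]|\le B\|f\|,\qquad\text{where } f(v)=P(v)+E[\psi(U)H(U,V)\mid V=v]. \tag{13}
$$

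Given (13), the map $f\mapsto E[H]/B$ is well defined and has norm at most one. Represent it by $g$ with $|g|\le1$. Then $g$ is orthogonal to $\mathcal P_k$, and $E[g(V)\psi(U)H]=E[H]/B$ for all such $H$. The links
$$
f_T=\tfrac12+\tfrac14g,\qquad f_Y=\tfrac12+\tfrac1{4B}\psi
$$
have the required flatness, and their covariance is $1/(16B^2)$.

To describe $f$, put $\bar H(v)=E[H\mid V=v]$. Expand in Hermite polynomials:
$$
H(\rho v+\sigma z,v)=\bar H(v)+\sum_{j=1}^kh_j(v)\mathrm{He}_j(z),\qquad \deg h_j\le k-j.
$$
For smooth $s$ with bounded derivatives, Gaussian integration by parts gives
$$
E[s(U)H\mid V]=\bar H(V)E[s(U)\mid V]+\sum_{j=1}^k\sigma^jh_j(V)E[s^{(j)}(U)\mid V]. \tag{14}
$$
Also, for any bivariate polynomial $R$, completing the square gives
$$
E\big[R(U,V)e^{-(U-x)^2/(2\sigma^2)}\mid V=v\big]=Q(v)e^{-(\rho v-x)^2/(4\sigma^2)},\qquad\deg Q\le\deg R. \tag{15}
$$

### E.2 Small Angles

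Suppose $\sigma\le\sigma_0$, a sufficiently small absolute constant. We may assume $k\ge1/\sigma$, since raising $k$ to $\lceil1/\sigma\rceil$ changes the claimed bound only through $C$. Put
$$
\ell=\sigma\sqrt k,\qquad m=\lceil C_1\sigma k\rceil ,
$$
where the absolute constant $C_1\ge1$ is chosen in Lemma 2. For small $\sigma_0$ we have $m\le k$.

We use two weights:
$$
w_0(t)=1_{\{|t|\le1\}},\qquad w_1(t)=e^{-kt^2/2}\sum_{j=0}^k\frac{(kt^2/2)^j}{j!}.
$$
The second is the probability that a Poisson variable of mean $kt^2/2$ is at most $k$. By Markov's inequality, $w_1\ge1/2$ on $[-1,1]$. The bound $\sum_{j\le k}y^j/j!\le2^ke^{y/2}$ gives $w_1\le\min(1,2e^{-t^2/4})^k$. Since $m\le k$, both weights satisfy
$$
w\ge\tfrac12\ \text{ on }[-1,1],\qquad 0\le(1+|t|)^{2m}w(t)\le C^me^{-|t|}. \tag{16}
$$

**Lemma 2 (Moment Transfer).** *Partition $\mathbb R$ into intervals $I_i$ of length at most $300\ell$, with $[x_i-\ell,x_i+\ell]\subset I_i$. Let $w\in\{w_0,w_1\}$, and let $|r|\le1$. There are polynomials $q_i$ of degree less than $m$ such that, with $t_i=(u-x_i)/\ell$, the function*
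$$
\tilde r(u)=\sum_iq_i(t_i)w(t_i)
$$
*satisfies $E[(r-\tilde r)P]=0$ for all $P\in\mathcal P_k$. Moreover, $\sum_i|q_i(t_i)w(t_i)|\le A^m$ for an absolute constant $A\ge1$.*

*Proof.* First match $m$ Lebesgue moments on each interval. Put $r_i(t)=(r1_{I_i})(x_i+\ell t)$, which is supported in $[-300,300]$. Choose $q_i$ so that $\nu_i=r_i-q_iw$ satisfies $\int t^j\nu_i(t)\,dt=0$ for $j<m$. This linear system is positive definite.

Testing against $q_i$ and using (12) gives
$$
\tfrac12\int_{-1}^1q_i^2\le\int q_i^2w=\int r_iq_i\le C^m\Big(\int_{-1}^1q_i^2\Big)^{1/2}.
$$
So $|q_i(t)|\le C^m(1+|t|)^m$. By (16), both $|q_iw|$ and $(1+|t|)^m|\nu_i|$ are at most $C^me^{-|t|}$. The points $x_i$ are $2\ell$-separated, so $\sum_ie^{-|t_i|}\le3$.

Let $F=P\phi$, and expand it about $x_i$ to degree $m-1$ with integral remainder. The Taylor polynomial integrates to zero against $\nu_i$. Fubini's theorem applied to the remainder gives
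$$
\Big|\int\nu_i(t_i)F(u)\,du\Big|\le\frac{(C\ell)^m}{(m-1)!}\int|F^{(m)}(u)|\,e^{-|t_i|}\,du .
$$
Sum over $i$, and use (11), $m\le k$ and $\ell\sqrt k=\sigma k$. The total is at most $(C\sigma k/m)^m\|P\|$. The constant here does not depend on $C_1$, so a large $C_1$ makes the total at most $\|P\|/2$.

By Hahn–Banach, the residual has the same Gaussian moments through degree $k$ as some function bounded by $1/2$. Repeat the construction on that function, and sum the resulting geometric series. ∎

Apply the lemma with $w_0$ and $r=\operatorname{sign}P$. For $S=\bigcup_i[x_i-\ell,x_i+\ell]$, we obtain
$$
\|P\|\le A^m\|P1_S\|\qquad(P\in\mathcal P_k). \tag{17}
$$

**Construction.** Put $x_i=100\ell i$ for $i\in\mathbb Z$. Let $s_0=(-1)^i$ on $[x_i,x_{i+1})$, and put $s(u)=E[s_0(u+\sigma N)]$. Apply Lemma 2 to $s$, using $w_1$ and intervals centered at the $x_i$. Define $\psi=s-\tilde s$. Then $\psi$ is orthogonal to $\mathcal P_k$ and $|\psi|\le1+A^m$.

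The $i$th summand of $\tilde s$ is a polynomial of degree at most $3k$ times $e^{-(u-x_i)^2/(2\sigma^2)}$. For $j\ge1$, the derivative $s^{(j)}$ is a sum of terms of the same form, with degree $j-1$. By (14) and (15), the function in (13) is therefore
$$
f=P+\bar H\bar s+G,\qquad G=\sum_iG_i,\qquad G_i(v)=Q_i(v)e^{-(\rho v-x_i)^2/(4\sigma^2)} .
$$
Here $\bar s(v)=E[s_0(\rho v+\sqrt2\sigma N)]$ and $\deg Q_i\le4k$. The series for $\tilde s$ and $s^{(j)}$ have bounded absolute sums, so $\Sigma:=\sum_i\|G_i\|$ is finite.

**Near the jumps.** The function $G_i\phi$ is a polynomial times a normal density with mean $\mu_i=\rho x_i/(1+\sigma^2)$ and variance at most $2\sigma^2$. Put $J_i=[\mu_i-10\ell,\mu_i+10\ell]$ and $\delta=e^{-k}$. By (10),
$$
\|G_i1_{J_i^c}\|\le3^{4k}e^{-25k/2}\|G_i\|\le\delta\|G_i\|.
$$
For small $\sigma_0$, consecutive intervals $J_i$ are separated by gaps of at least $70\ell$, and $\delta\le1/4$. The triangle inequality on each $J_i$ gives $\|G\|\ge(1-2\delta)\Sigma$.

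Put $M=\|P+\bar H\|+\|P-\bar H\|$, and note that $M\ge\|P\|+\|\bar H\|$. For any set $S$ disjoint from all the $J_i$,
$$
\|G1_S\|\le\delta\Sigma\le2\delta\|G\|\le2\delta(\|f\|+M). \tag{18}
$$

**Between the jumps.** If $\rho v\in[x_i+10\ell,x_{i+1}-10\ell]$, then $|\bar s(v)-(-1)^i|\le2e^{-25k}\le\delta$. This range of $v$ has length at least $80\ell$, so it contains an interval of length $2\ell$ that misses every $J_j$. Let $S_+$ and $S_-$ be the unions of these intervals over even and odd $i$.

Both sets satisfy (17), using the partition into intervals $[x_{2i}/\rho,x_{2i+2}/\rho)$, whose length is at most $300\ell$. With (18), this gives
$$
\begin{aligned}
\|f\|&\ge\|(P+\bar H)1_{S_+}\|+\|(P-\bar H)1_{S_-}\|-\delta\|\bar H\|-\|G1_{S_+\cup S_-}\|\\
&\ge(A^{-m}-3\delta)M-2\delta\|f\| .
\end{aligned}
$$
We have $m\le2C_1\sigma k$ and $k\ge1/\sigma_0$. So $3\delta\le A^{-m}/2$ when $\sigma_0$ is small. It follows that
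$$
|E[H]|\le\|\bar H\|\le M\le3A^m\|f\|.
$$
This proves (13) with $B=3A^m\le \exp\{C(1+k\theta)\}$.

### E.3 Remaining Angles

Suppose $\sigma_0<\sigma\le\sqrt3/2$. It now suffices to obtain $B\le C^k$, and one jump is enough.

For $R\in\mathcal P_{2k}$, put $|R|_*=\max_{|v|\le\sqrt k}|R(v)|$. Rescaling (12) gives
$$
|R(v)|\le C^k(1+|v|/\sqrt k)^{2k}|R|_*,\qquad \|R\|\le C^k|R|_*,\qquad |R|_*\le C^k\int_I|R| . \tag{19}
$$
Here $I$ may be $[-\sqrt k,\sqrt k]$ or $\pm[L\sqrt k,2L\sqrt k]$ for any $L\ge1$, and $C$ does not depend on $L$.

Define
$$
\psi(u)=\Phi(u/\sigma)-R(u)e^{-u^2/(2\sigma^2)},
$$
where $R\in\mathcal P_k$ solves the positive definite system that makes $\psi$ orthogonal to $\mathcal P_k$. Testing against $R$ and using (19) gives
$$
C^{-k}|R|_*^2\le E[R(N)^2e^{-N^2/(2\sigma^2)}]\le\|R\|\le C^k|R|_*.
$$
Hence $|R|_*\le C^k$, and (19) gives $|\psi|\le C^k$.

By (14) and (15),
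$$
f=P+\bar H\,\Phi(\omega v)+Q\,e^{-\omega^2v^2/2},\qquad \deg Q\le2k,\qquad \omega=\frac{\rho}{\sqrt2\sigma}\in\Big[\frac1{\sqrt6},\frac1{\sigma_0}\Big].
$$
Put $M=|P|_*+|\bar H|_*$ and $F=\int_{|v|\le2L\sqrt k}|f|\,dv$. Solving for $Q$ on $[-\sqrt k,\sqrt k]$ gives $|Q|_*\le C^k(F+M)$.

On $[L\sqrt k,2L\sqrt k]$, the function $f$ differs from $P+\bar H$ by at most $(|\bar H|+|Q|)e^{-L^2k/12}$. On the reflected interval, it differs from $P$ by at most the same expression. By (19),
$$
M\le C^kF+(CL)^{3k}e^{-L^2k/12}(F+M),
$$
with $C$ independent of $L$. Choose the absolute constant $L$ so that the coefficient of $F+M$ is at most $1/2$ for every $k\ge1$. Then $M\le C^kF$.

Finally, $F\le\sqrt{2\pi}\,e^{2L^2k}\|f\|$ and $|E[H]|\le\|\bar H\|\le C^kM$. This proves (13) with $B=C^k$, and completes the proof of Theorem 2(b). ∎
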